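\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Limits of a derivative estimate]{Limits of a derivative estimate\\
for rational interpolation\\ of a fractional power of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 41A20, 41A25, 30E10}
\keywords{matrix function, rational interpolation, error estimate, lower bound,
fractional power, Arnoldi method}

\begin{abstract}
Let a rational function $r=u/v$ with $\deg u<N$ interpolate $f$ at $N$ points.
Ferus, Kurbatov, and Kurbatova estimated $\|f(A)-r(A)\|$ by a maximum involving
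the derivative $(vf)^{(N)}$. We find how small their estimate can be made by the
choice of the points and the poles. Let $f(z)=z^{-\alpha}$, $0<\alpha<1$, and
consider the worst case over Hermitian matrices with spectrum in $[1,\kappa]$.
For large $\kappa$ and $\varepsilon\le c_\alpha\kappa^{-2}$, the estimate needs
degree of exact order $\kappa^{1/3}\log(1/\varepsilon)$ to guarantee the accuracy
$\varepsilon$ if $\deg v\le N$, and of exact order
$\kappa^{1/4}\log(1/\varepsilon)$ if $v$ is arbitrary. The points and the poles
may be complex and may depend on the matrix. The actual error reaches
$\varepsilon$ at degree $O(\log\kappa\,\log(1/\varepsilon))$. For the version of
the estimate that is uniform over an interval, with $\deg v\le N$, we find the
exact optimal geometric rate. For $e^{-z}$ on $[0,\infty)$ the corresponding rate
is $2^{-N}$.
\end{abstract}

\maketitle

\section*{Introduction}
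Let $A$ be a square matrix, and let $r=u/v$, $\deg u<N$, interpolate an analytic
function $f$ at the zeros of $\Omega(z)=\prod_{k=1}^N(z-z_k)$. Under the
assumptions recalled in Section~\ref{s:not}, Ferus, Kurbatov, and
Kurbatova~\cite{FKK} proved that
\begin{equation}\label{e:FKK}
\|f(A)-r(A)\|\le
\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_N\}}}
\biggl\|\Omega(A)[v(A)]^{-1}
\frac{(vf)^{(N)}\bigl((1-t)\mu\mathbf1+tA\bigr)}{N!}\biggr\|.
\end{equation}
The polynomial case goes back to~\cite{KK,Mathias}. In the experiment
of~\cite{FKK}, made for the exponential on a small rectangle, the vector form
of~\eqref{e:FKK} exceeds the actual error by a factor of $1.8$ on average.

Rational functions are most useful when the spectrum is wide. The model problem
is $f(z)=z^{-\alpha}$, $0<\alpha<1$, for a Hermitian matrix with spectrum in
$[1,\kappa]$. Here degree $O(\log\kappa\,\log(1/\varepsilon))$ suffices for the
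accuracy $\varepsilon$; see~\cite{BR,MR} and, for sharp bounds,~\cite{BBL}. These
results, like the bounds in~\cite{Simunec}, use an integral representation
of~$f$. We ask whether~\eqref{e:FKK} can guarantee such convergence for
\emph{some} choice of the points and the poles.

We show that it cannot (Theorem~\ref{t:lower}), and we construct points and poles
that attain the order of our lower bound (Theorems~\ref{t:third}
and~\ref{t:fourth}). For large $\kappa$ and $\varepsilon\le c_\alpha\kappa^{-2}$,
the least $\max\{N,\deg v\}$ at which the right-hand side of~\eqref{e:FKK} can be
made at most $\varepsilon$ has, for the worst matrix, the order
\begin{equation*}
\kappa^{1/3}\log(1/\varepsilon)\quad\text{if }\deg v\le N,\qquad\quad
\kappa^{1/4}\log(1/\varepsilon)\quad\text{if $v$ is arbitrary}
\end{equation*}
(Corollary~\ref{c:degree}). The restriction $\deg v\le N$ holds for all
multipoint Pad\'e approximants and for the rational Arnoldi method
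(Example~\ref{ex:Arnoldi}). The exponent $1/4$ is familiar from the convergence of
the extended Krylov method~\cite{DK}, whose poles are $0$ and $\infty$; here it is
a barrier for all poles at once. We know of no earlier lower bounds for the
optimized right-hand side of~\eqref{e:FKK} other than the error of best
approximation.

We do not find the best constant in the exponent for~\eqref{e:FKK} itself. We find
it for the version of~\eqref{e:FKK} that is uniform over an interval, provided
$\deg v\le N$. For $z^{-\alpha}$ the optimal rate is $e^{-N\rho(\kappa)}$ with an
explicit function $\rho(\kappa)\sim6.957\ldots\kappa^{-1/3}$
(Theorem~\ref{t:third}). For $e^{-z}$ on $[0,\infty)$ it is $2^{-N}$
(Theorem~\ref{t:exp}), whereas best rational approximations converge at the rate
$(9.289\ldots)^{-N}$~\cite{GR}.

Sections~\ref{s:not} and~\ref{s:poly} contain notation and classical facts. In
Section~\ref{s:den}, we bound the denominator $v$ in terms of $(vf)^{(N)}$. The
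lower bound is proved in Section~\ref{s:lower} and its sharpness in
Section~\ref{s:sharp}. Section~\ref{s:actual} compares it with the actual error.
Section~\ref{s:exp} treats the exponential.

\section{Notation and the two estimates}\label{s:not}
We use the Euclidean norm for vectors and the induced norm for matrices. The
symbols $\mathbf1$, $\sigma(A)$, and $\co$ denote the identity matrix, the
spectrum, and the convex hull. We write $\|h\|_S=\sup_{z\in S}|h(z)|$, and $[p,q]$
for the segment with endpoints $p,q\in\mathbb C$. The Chebyshev polynomials are
denoted by $T_N$.

A \emph{scheme} is a pair of polynomials $(\Omega,v)$, where
$\Omega(z)=\prod_{k=1}^N(z-z_k)$, $N\ge1$, and $v(z_k)\ne0$ for all $k$. The
\emph{nodes} $z_k$ may repeat. The \emph{degree} of the scheme is
$\max\{N,\deg v\}$. The scheme is \emph{standard} if $\deg v\le N$. For a given
function $f$ we always write
\begin{equation*}
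g=\frac{(vf)^{(N)}}{N!},
\end{equation*}
and $r=u/v$, $\deg u<N$, is the interpolant of $f$ at the nodes. The scheme is
\emph{admissible} for $A$ if $v$ has no zeros in $\sigma(A)$ and $f$ is analytic
near $\co(\sigma(A)\cup\{z_1,\dots,z_N\})$.

\begin{theorem}[{\cite[Corollary 14]{FKK}}]\label{t:FKK}
Inequality~\eqref{e:FKK} holds for every scheme admissible for $A$.
\end{theorem}

We denote the right-hand side of~\eqref{e:FKK} by $E(A;\Omega,v)$. The norm of a
matrix is at least its spectral radius. Hence, for every $\lambda\in\sigma(A)$ and
every node $z_k$,
\begin{equation}\label{e:point}
E(A;\Omega,v)\ge\frac{|\Omega(\lambda)|}{|v(\lambda)|}\,\|g\|_{[z_k,\lambda]}.
\end{equation}

Let $I\subset\mathbb R$ be a closed interval near which $f$ is analytic. A
\emph{scheme on $I$} is a scheme whose nodes lie in $I$ and whose denominator has
no zeros in $I$. For such a scheme we define the \emph{uniform estimate}
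\begin{equation*}
U(I;\Omega,v)=\|\Omega/v\|_I\,\|g\|_I.
\end{equation*}
For every Hermitian $A$ with $\sigma(A)\subset I$ we have
\begin{equation}\label{e:chain}
\|f(A)-r(A)\|\le E(A;\Omega,v)\le U(I;\Omega,v).
\end{equation}

\begin{remark}
The quantity $U$ is the first maximum in~\cite[Example 1]{FKK}. The second maximum
displayed there, $\|\Omega g/v\|_I$, can be smaller and does not always bound the
interpolation error. For $f(z)=e^{-z}$, $\Omega(z)=z$, $v=1$, and $I=[0,1]$, it
equals $1/e$, while $\|f-r\|_I=1-1/e$.
\end{remark}

\section{Two facts about polynomials}\label{s:poly}
Let $\omega$ be the arcsine probability measure of a bounded interval $I$; for
$I=[-1,1]$ it is $dx/(\pi\sqrt{1-x^2})$. The next statement is a form of the
Chebyshev--Markov theorem, see~\cite[Addenda, A]{Achieser} and the proof
of~\cite[Theorem 2.1]{BBL}. We include the short argument.

\begin{proposition}\label{p:Markov}
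Let a real polynomial $v$, $\deg v\le N$, be positive on a compact interval $I$ of
length $|I|>0$. Put
\begin{equation*}
\gamma(v)=\Bigl(\frac{|I|}4\Bigr)^N\exp\Bigl(-\int_I\log v\,d\omega\Bigr).
\end{equation*}
Then $\|\Omega/v\|_I\ge\gamma(v)$ for every monic $\Omega$ of degree $N$. There is
such an $\Omega$, with all zeros in the interior of $I$, for which
$\|\Omega/v\|_I\le2\gamma(v)$ and $|\Omega/v|$ attains its maximum at the right
endpoint of $I$.
\end{proposition}

\begin{proof}
We may take $I=[-1,1]$. Since $\int\log|x-z|\,d\omega(x)\ge-\log2$ for all
$z\in\mathbb C$, integration of $\log|\Omega/v|$ gives the first statement.

By the Fej\'er--Riesz theorem, $v(\cos\theta)=c|h(e^{i\theta})|^2$, where
$h(w)=1+h_1w+\dots+h_Nw^N$ is real and has no zeros in $|w|\le1$. The mean value
property gives $\log c=\int\log v\,d\omega$. The formula
\begin{equation*}
R(\cos\theta)=\Real\bigl(e^{-iN\theta}h(e^{i\theta})^2\bigr)
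\end{equation*}
defines a polynomial of degree $N$ with leading coefficient $2^{N-1}(1+h_N^2)$. We
have $|R|\le v/c$ on $I$, with equality at $1$. On $[0,\pi]$ the argument of
$e^{-iN\theta}h(e^{i\theta})^2$ changes from $0$ to $-N\pi$, so $R$ has $N$ zeros
in $(-1,1)$. It remains to divide $R$ by its leading coefficient.
\end{proof}

\begin{proposition}\label{p:Newton}
Let $F(x)=\sum_{j=-N}^Ka_jx^j$, where $N,K\ge1$ and $a_K>0$, and let all zeros of
the polynomial $x^NF(x)$ be negative. Then all $a_j$ are positive, and for
$x=a_{-1}/a_0$ one has
\begin{equation*}
a_0\ge a_1x\ge a_2x^2\ge\dots,\qquad a_0=a_{-1}x^{-1}\ge a_{-2}x^{-2}\ge\dots.
\end{equation*}
In particular, $F(x)\le(N+K+1)a_0$. If all the zeros are at most $-1$, then
$x\ge1/(N+K)$.
\end{proposition}

\begin{proof}
Positivity is clear. By Newton's inequalities~\cite[\S~2.22]{HLP}, the ratios
$a_{j-1}/a_j$ do not decrease. This gives both chains and the inequality
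$x\ge a_{-N}/a_{1-N}$. Finally, $a_{1-N}/a_{-N}$ is the sum of the reciprocal
moduli of the $N+K$ zeros.
\end{proof}

\section{The denominator and the derivative}\label{s:den}
In Sections~\ref{s:den}--\ref{s:actual},
\begin{equation*}
f(z)=z^{-\alpha},\qquad0<\alpha<1,\qquad C_\alpha=2+\frac\pi{\sin\pi\alpha}.
\end{equation*}
We take the principal branch on $G=\mathbb C\setminus(-\infty,0]$. This choice of
the cut loses nothing: a convex set that contains a positive number and does not
contain $0$ lies in $G$.

Let $m\ge0$ and $v(z)=\sum_{j=0}^{N+m}v_jz^j$. Then
\begin{equation}\label{e:L}
g(z)=z^{-\alpha}L(z),\qquad L(z)=\sum_{j=0}^{N+m}\binom{j-\alpha}Nv_jz^{j-N}.
\end{equation}
None of the binomial coefficients vanishes. Thus $v\mapsto L$ is a bijection onto
the Laurent polynomials with exponents from $-N$ to $m$. Its inverse is given by
Taylor's formula at the origin, with the integral understood as Hadamard's finite
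part. We use it in the following form.

\begin{proposition}\label{p:inverse}
Let $\lambda>0$ and $Q(s)=(\lambda-s)^{N-1}L(s)=\sum_jQ_js^j$. Then for every
$s_0\in G$
\begin{equation}\label{e:inverse}
\frac{v(\lambda)f(\lambda)}N=s_0^{1-\alpha}\sum_j\frac{Q_js_0^j}{j+1-\alpha}
+\int_{s_0}^\lambda(\lambda-s)^{N-1}g(s)\,ds.
\end{equation}
\end{proposition}

\begin{proof}
Put $H(s)=\sum_{k=0}^{N-1}(vf)^{(k)}(s)(\lambda-s)^k/k!$. Then
$H(\lambda)=v(\lambda)f(\lambda)$ and
$H'(s)=N(\lambda-s)^{N-1}g(s)=Ns^{-\alpha}Q(s)$. The function $H$ is a finite
linear combination of the powers $s^{j+1-\alpha}$, $j\in\mathbb Z$, none of which
is constant. Comparing coefficients in $H'$, we see that $H(s_0)/N$ is the first
term on the right of~\eqref{e:inverse}. The second term is
$(H(\lambda)-H(s_0))/N$.
\end{proof}

\begin{proposition}\label{p:growth}
Let $\deg v\le N+m$, let $S=[p,q]\subset G$, and let $\lambda>0$ be one of the two
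endpoints of $S$. If $4|p|\le x\le|q|/4$, then
\begin{equation*}
|v(\lambda)|\,\lambda^{-\alpha}\le C_\alpha N|q|\,(\lambda+x)^{N-1}
\exp\Bigl(4N\sqrt{|p|/x}+4m\sqrt{x/|q|}\Bigr)\|g\|_S.
\end{equation*}
\end{proposition}

\begin{proof}
We first bound $L$ on the circle $|s|=x$ by the Bernstein--Walsh argument. The
function $\zeta(s)=\sqrt{(p-s)/(q-s)}$ maps $\overline{\mathbb C}\setminus S$
conformally onto the right half-plane, and $\zeta(\infty)=1$. Put
$\zeta_0=\zeta(0)$. The function
\begin{equation*}
L(s)\Bigl(\frac{\zeta(s)-\zeta_0}{\zeta(s)+\bar\zeta_0}\Bigr)^N
\Bigl(\frac{\zeta(s)-1}{\zeta(s)+1}\Bigr)^m
\end{equation*}
is analytic in $\overline{\mathbb C}\setminus S$, and both fractions have modulus
less than $1$. By the maximum principle, its modulus is at most
$\|L\|_S\le|q|^\alpha\|g\|_S$. For $|s|=x$, $s\notin S$, we have
\begin{equation*}
|\zeta(s)|^2\le\frac53\cdot\frac x{|q|},\qquad
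\Bigl|\frac{\zeta_0}{\zeta(s)}\Bigr|^2=\frac{|p|\,|q-s|}{|q|\,|p-s|}
\le\frac53\cdot\frac{|p|}x.
\end{equation*}
Note that $\sqrt{5/3}<4/3$. Also, $\log\frac{3+4t}{3-4t}\le4t$ on $[0,1/2]$,
because the left-hand side is convex and $\log5<2$. Therefore on the whole circle
\begin{equation}\label{e:circle}
|L(s)|\le|q|^\alpha\exp\Bigl(4N\sqrt{|p|/x}+4m\sqrt{x/|q|}\Bigr)\|g\|_S.
\end{equation}

Now we apply~\eqref{e:inverse} with a point $s_0\in S$ such that $|s_0|=x$. Since
\begin{equation*}
\sum_j\frac{Q_js_0^j}{j+1-\alpha}=\frac i{e^{-2\pi i\alpha}-1}
\int_0^{2\pi}Q(s_0e^{i\theta})e^{i(1-\alpha)\theta}\,d\theta,
\end{equation*}
the modulus of the first term in~\eqref{e:inverse} is at most
\begin{equation*}
\frac\pi{\sin\pi\alpha}\,x^{1-\alpha}(\lambda+x)^{N-1}\max_{|s|=x}|L(s)|.
\end{equation*}
Here we use~\eqref{e:circle} and $x^{1-\alpha}|q|^\alpha\le|q|$. In the second
term we integrate along $S$. The length of the path is at most $\lambda+x\le2|q|$,
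so this term is at most $2|q|(\lambda+x)^{N-1}\|g\|_S$ in modulus.
\end{proof}

\section{The lower bound}\label{s:lower}
If $N$ is at least the size of $A$, one can make $\Omega(A)=0$. So a lower bound
for all schemes of degree at most $n$ requires a matrix of size greater than $n$.
It turns out that size $n+2$ is enough.

\begin{theorem}\label{t:lower}
Let $\kappa\ge10^6$, $n\ge1$, and $d\in\{3,4\}$. Let $\sigma(A)$ contain the point
$1$ and the points
\begin{equation}\label{e:lambda}
\lambda_j=\Bigl(\frac1\kappa+\Bigl(\frac j{120n}\Bigr)^d\Bigr)^{-1}\in(1,\kappa],
\qquad j=0,1,\dots,n.
\end{equation}
Let $(\Omega,v)$ be any scheme of degree at most $n$ admissible for $A${\rm;} if
$d=3$, assume that it is standard. Then for $f(z)=z^{-\alpha}$
\begin{equation}\label{e:lower}
E(A;\Omega,v)\ge\frac{\kappa^{-\alpha}}{21\,C_\alpha n^2}
\exp\bigl(-600\,n\kappa^{-1/d}\bigr).
\end{equation}
\end{theorem}

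\begin{proof}
Write $E=E(A;\Omega,v)$ and $m=\max\{\deg v-N,0\}$. Then $N+m\le n$, and $m=0$ if
$d=3$. Let $z_1$ be a node of least modulus, and put $a=|z_1|$.

\emph{Step 1: all nodes are far from the origin.} Suppose that $\sqrt a\ge11$.
Proposition~\ref{p:growth} with $p=\lambda=1$, $q=z_1$, and $x=4$ gives
\begin{equation*}
|v(1)|\le C_\alpha Na\,5^{N-1}e^{2N+8m/\sqrt a}\,\|g\|_{[1,z_1]}.
\end{equation*}
Moreover, $|\Omega(1)|\ge(a-1)^N\ge\frac{120}{121}\,a\cdot120^{N-1}$. Since
$24>e^3$ and $\frac{121}{120}e^3<21$, inequality~\eqref{e:point} yields
\begin{equation*}
E\ge\frac{\exp(N-8m/\sqrt a)}{21\,C_\alpha N}.
\end{equation*}
This proves~\eqref{e:lower} if $N\sqrt a\ge8m$, in particular if $d=3$. It also
proves~\eqref{e:lower} if $d=4$ and $\sqrt a\ge0.4\kappa^{1/4}$.

Two cases remain. Either $\sqrt a<11$, or else $d=4$, $N\sqrt a<8m$, and
$\sqrt a<0.4\kappa^{1/4}$. Since $0.4\kappa^{1/4}>11$, in both cases
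\begin{equation}\label{e:a}
N\sqrt a\le11n,\qquad\sqrt a\le0.4\kappa^{1/4}.
\end{equation}

\emph{Step 2: the denominator at the large eigenvalues.} Put
$\tau=120n\kappa^{-1/d}$. Let $\lambda=\lambda_j$ with $0\le j\le N$. Then
\begin{equation}\label{e:root}
\lambda^{-1/d}\le\kappa^{-1/d}+\frac j{120n}=\frac{\tau+j}{120n}.
\end{equation}
We apply Proposition~\ref{p:growth} with $p=z_1$ and $q=\lambda$. If $d=3$, we
take $x=\lambda^{2/3}$. Here $a<121$ and $\lambda^{1/3}>50$, so
$4a\le x\le\lambda/4$. If $d=4$, we take $x=\lambda^{1/2}$. By~\eqref{e:a}
and~\eqref{e:root},
\begin{equation*}
\sqrt{a/x}=\sqrt a\,\lambda^{-1/4}\le0.4+\tfrac{11}{120}<\tfrac12,\qquad
\sqrt{x/\lambda}=\lambda^{-1/4}<\tfrac12,
\end{equation*}
so again $4a\le x\le\lambda/4$. For both values of $d$,
\begin{equation*}
\frac{Nx}\lambda+4N\sqrt{\frac ax}+4m\sqrt{\frac x\lambda}
\le(N+44n+4m)\lambda^{-1/d}\le48n\lambda^{-1/d}\le0.4(\tau+j).
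\end{equation*}
As $\lambda(\lambda+x)^{N-1}\le\lambda^Ne^{Nx/\lambda}$, we obtain
\begin{equation*}
|v(\lambda_j)|\le C_\alpha N\kappa^\alpha\lambda_j^N e^{0.4(\tau+j)}
\|g\|_{[z_1,\lambda_j]}.
\end{equation*}
Put $P(y)=\prod_{k=1}^N(1-z_ky)$ and $y_j=1/\lambda_j=(\tau^d+j^d)/(120n)^d$. Then
$\Omega(\lambda_j)=\lambda_j^NP(y_j)$, and~\eqref{e:point} gives
\begin{equation}\label{e:P}
|P(y_j)|\le C_\alpha N\kappa^\alpha e^{0.4(\tau+j)}E,\qquad j=0,\dots,N.
\end{equation}

\emph{Step 3: extrapolation to $y=0$.} By Lagrange's formula,
\begin{equation}\label{e:Lagr}
1=P(0)\le\sum_{j=0}^N\ell_j|P(y_j)|,\qquad
\ell_j=\prod_{\substack{0\le i\le N\\i\ne j}}\frac{\tau^d+i^d}{|i^d-j^d|}.
\end{equation}
First,
\begin{equation*}
\log\ell_0=\sum_{i=1}^N\log\Bigl(1+\frac{\tau^d}{i^d}\Bigr)
\le\int_0^\infty\log\Bigl(1+\frac{\tau^d}{t^d}\Bigr)dt
=\frac{\pi\tau}{\sin(\pi/d)}\le4.5\tau.
\end{equation*}
Let $j\ge1$. The factor of $\ell_j$ with $i=0$ is less than $1+\tau^d/j^d$. Hence
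\begin{equation*}
\ell_j\le\ell_0\prod_{\substack{1\le i\le N\\i\ne j}}\frac{i^d}{|i^d-j^d|}.
\end{equation*}
The $i$-th factor here is $i^2/|i^2-j^2|$ multiplied by $(i^2+ij)/(i^2+ij+j^2)$ if
$d=3$, and by $i^2/(i^2+j^2)$ if $d=4$. These multipliers are at most $1$, and at
most $2/3$ for $i<j$. Furthermore,
\begin{equation*}
\prod_{\substack{1\le i\le N\\i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le2.
\end{equation*}
Thus $\ell_j\le3(2/3)^je^{4.5\tau}$ for $j=0,\dots,N$. Since $e^{0.4}<3/2$,
from~\eqref{e:P} and~\eqref{e:Lagr} we get
\begin{equation*}
1\le3N(N+1)\,C_\alpha\kappa^\alpha e^{4.9\tau}E
\le6n^2C_\alpha\kappa^\alpha e^{5\tau}E.
\end{equation*}
This implies~\eqref{e:lower}.
\end{proof}

\section{Sharpness of the exponents}\label{s:sharp}
In this section, $\kappa>1$ and $I=[1,\kappa]$. For standard schemes we minimize
the uniform estimate up to a power of $N$. For $\lambda\in I$ and $x>0$, put
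\begin{gather*}
\psi(x)=2\arsinh\sqrt{\frac{1+\kappa/x}{\kappa-1}},\qquad
\varphi(\lambda)=\min_{x>0}\bigl[\log(1+x/\lambda)+\psi(x)\bigr],\\
\rho(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
+\frac1\pi\int_1^\kappa
\frac{\varphi(\lambda)\,d\lambda}{\sqrt{(\lambda-1)(\kappa-\lambda)}}.
\end{gather*}

\begin{theorem}\label{t:third}
Let $f(z)=z^{-\alpha}$. Every standard scheme on $I$ with $N$ nodes satisfies
\begin{equation*}
U(I;\Omega,v)\ge\frac{\alpha(1-\alpha)}{\kappa^\alpha N^2}\,e^{-N\rho(\kappa)},
\end{equation*}
and some such scheme satisfies $U(I;\Omega,v)\le12Ne^{-N\rho(\kappa)}$. Moreover,
$\rho(\kappa)\ge\frac12\kappa^{-1/3}$, and
\begin{equation*}
\lim_{\kappa\to\infty}\kappa^{1/3}\rho(\kappa)
=\frac{3\,\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)}=6.957\ldots.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: a nearly optimal denominator.} Write
\begin{equation*}
T(y)=T_N\Bigl(\frac{\kappa+1-2\kappa y}{\kappa-1}\Bigr)=\sum_{k=0}^N(-1)^kc_ky^k.
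\end{equation*}
All zeros of $T$ are positive and $T(0)>0$, so $c_k>0$. We recall the classical
extremal property of these coefficients. There are points $\eta_0<\dots<\eta_N$ in
$[1/\kappa,1]$ with $T(\eta_i)=(-1)^i$. The coefficient of $y^k$ in the $i$-th
Lagrange polynomial for these points has the sign $(-1)^{i+k}$. Hence, if a
complex polynomial of degree at most $N$ is bounded by $1$ on $[1/\kappa,1]$, then
its $k$-th coefficient has modulus at most $c_k$.

With the notation $(\beta)_k=\beta(\beta+1)\cdots(\beta+k-1)$, we have
$\binom{N-k-\alpha}N=(-1)^k(\alpha)_k(1-\alpha)_{N-k}/N!$. So, by~\eqref{e:L}, the
Laurent polynomial $L(z)=T(1/z)$ corresponds to the denominator
\begin{equation*}
v_*(z)=\sum_{k=0}^N\frac{N!\,c_k}{(\alpha)_k(1-\alpha)_{N-k}}\,z^{N-k}.
\end{equation*}
Its coefficients are positive, and $\|g\|_I\le1$ for it. By
Proposition~\ref{p:Markov}, there are nodes in $I$ with
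\begin{equation}\label{e:up}
U(I;\Omega,v_*)\le2\gamma(v_*).
\end{equation}
For any $v$ with $\deg v\le N$, the extremal property gives
\begin{equation*}
|v(\lambda)|\le\|L\|_I\,v_*(\lambda)\le\kappa^\alpha\|g\|_I\,v_*(\lambda),
\qquad\lambda\in I.
\end{equation*}
Therefore every standard scheme on $I$ satisfies
\begin{equation}\label{e:down}
U(I;\Omega,v)\ge\kappa^{-\alpha}\|\Omega/v_*\|_I\ge\kappa^{-\alpha}\gamma(v_*).
\end{equation}

\emph{Step 2: the size of $v_*$.} Fix $\lambda\in I$ and consider
\begin{equation*}
F(x)=(\lambda+x)^NT(-1/x)=(\lambda+x)^N\cosh N\psi(x),\qquad x>0.
\end{equation*}
This Laurent polynomial satisfies the assumptions of Proposition~\ref{p:Newton}
with $K=N$. Its constant term is $a_0=\sum_k\binom Nkc_k\lambda^{N-k}$. Thus
$a_0\le\min_{x>0}F(x)\le3Na_0$. In addition, $\min_{x>0}F(x)$ lies between
$\frac12\lambda^Ne^{N\varphi(\lambda)}$ and $\lambda^Ne^{N\varphi(\lambda)}$. For
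$0<\beta<1$ and $0\le k\le N$ we have $\beta k!/N\le(\beta)_k\le k!$. Hence
$a_0\le v_*(\lambda)\le N^2a_0/(\alpha(1-\alpha))$, and
\begin{equation*}
\frac1{6N}\le\frac{v_*(\lambda)}{\lambda^Ne^{N\varphi(\lambda)}}
\le\frac{N^2}{\alpha(1-\alpha)}.
\end{equation*}
Since $\int_I\log\lambda\,d\omega=\log\frac{(\sqrt\kappa+1)^2}4$, it follows that
\begin{equation*}
\alpha(1-\alpha)N^{-2}e^{-N\rho(\kappa)}\le\gamma(v_*)\le6Ne^{-N\rho(\kappa)}.
\end{equation*}
Together with~\eqref{e:up} and~\eqref{e:down}, this proves both bounds for $U$.

\emph{Step 3: the function $\rho$.} If $x\ge\kappa^{2/3}$, then
$\log(1+x/\lambda)\ge\log(1+\kappa^{-1/3})$. Otherwise
$\psi(x)\ge2\arsinh\kappa^{-1/3}$. Both lower bounds are at least
$\frac12\kappa^{-1/3}$, so $\rho(\kappa)\ge\frac12\kappa^{-1/3}$.

Now substitute $\lambda=1+(\kappa-1)t$, where $0<t<1$, and $x=\kappa^{2/3}X$. As
$\kappa\to\infty$,
\begin{equation*}
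\kappa^{1/3}\log(1+x/\lambda)\to X/t,\qquad\kappa^{1/3}\psi(x)\to2/\sqrt X
\end{equation*}
locally uniformly in $X>0$. Both expressions are positive, the first increases in
$X$, and the second decreases. Hence, for fixed $t$ and large $\kappa$, their sum
attains its minimum in a fixed compact subset of $(0,\infty)$. Consequently
\begin{equation*}
\kappa^{1/3}\varphi(\lambda)\to\min_{X>0}\bigl(X/t+2/\sqrt X\bigr)=3t^{-1/3}.
\end{equation*}
For $\kappa\ge2$, the choice $X=t^{2/3}$ and the inequality $\lambda\ge\kappa t$
give $\kappa^{1/3}\varphi(\lambda)\le5t^{-1/3}$. The first term of $\rho(\kappa)$
is $O(\kappa^{-1/2})$. By dominated convergence,
\begin{equation*}
\kappa^{1/3}\rho(\kappa)\to\frac3\pi\int_0^1t^{-5/6}(1-t)^{-1/2}\,dt
=\frac{3\,\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)}.\qedhere
\end{equation*}
\end{proof}

A denominator of degree $2N$ gives a better exponent, even with a single multiple
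node.

\begin{theorem}\label{t:fourth}
Let $f(z)=z^{-\alpha}$, let $N$ be even, and let $\Omega(z)=(z-1)^N$. There is a
real polynomial $v$ of degree $2N$, positive on $I$, such that
\begin{equation*}
U(I;\Omega,v)\le36N\kappa^{1-\alpha}\exp\bigl(-4N\kappa^{-1/4}\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
We define $v$ by~\eqref{e:L} with $m=N$ and
\begin{equation*}
L(s)=T_{N/2}\bigl(\xi(s)\bigr)^2,\qquad
\xi(s)=\frac{(\sqrt\kappa+1)^2-2(s+\kappa/s)}{(\sqrt\kappa-1)^2}.
\end{equation*}
The function $\xi$ maps $I$ onto $[-1,1]$ and takes every value of $(-1,1)$ twice
there. Hence $\|g\|_I\le1$, and all $2N$ zeros of $s^NL(s)$ lie in $I$. Put
$\delta=\kappa^{-1/4}$. For all $x>0$,
\begin{equation*}
\xi(-x)\ge\xi(-\sqrt\kappa)=\cosh\Bigl(2\log\frac{1+\delta}{1-\delta}\Bigr)
\ge\cosh4\delta,
\end{equation*}
so $L(-x)\ge\frac14e^{4N\delta}$.

Fix $\lambda\in I$ and write
\begin{equation*}
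Q(-x)=(\lambda+x)^{N-1}L(-x)=\sum_{j=-N}^{2N-1}a_jx^j.
\end{equation*}
Proposition~\ref{p:Newton} applies, and all the zeros are at most $-1$. From now
on $x=a_{-1}/a_0$. Then
\begin{equation}\label{e:mode}
x\ge\frac1{3N},\qquad
a_0\ge\frac{Q(-x)}{3N}\ge\frac{\lambda^{N-1}e^{4N\delta}}{12N}.
\end{equation}
We use~\eqref{e:inverse} with $s_0=x$. Since $g\ge0$ on $(0,\infty)$ and $N-1$ is
odd, the integral is nonnegative both for $x\le\lambda$ and for $x>\lambda$. The
sum equals
\begin{equation*}
\sum_{j\ge0}\frac{(-1)^ja_jx^j}{j+1-\alpha}
+\sum_{j\ge0}\frac{(-1)^ja_{-1-j}x^{-1-j}}{j+\alpha}.
\end{equation*}
By Proposition~\ref{p:Newton}, these are alternating sums with decreasing terms.
Each is at least $a_0\bigl(\frac1\beta-\frac1{1+\beta}\bigr)\ge a_0/2$, where
$\beta=1-\alpha$ for the first and $\beta=\alpha$ for the second. Hence,
by~\eqref{e:mode},
\begin{equation*}
v(\lambda)\lambda^{-\alpha}\ge Nx^{1-\alpha}a_0\ge\frac{a_0}3
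\ge\frac{\lambda^{N-1}e^{4N\delta}}{36N}.
\end{equation*}
It remains to use $|\Omega(\lambda)|\le\lambda^N$.
\end{proof}

Let $n_4(\kappa,\varepsilon)$ be the least $n$ with the following property: every
Hermitian matrix $A$, of any size, with $\sigma(A)\subset[1,\kappa]$ has an
admissible scheme of degree at most $n$ such that $E(A;\Omega,v)\le\varepsilon$.
The scheme may depend on $A$. Let $n_3(\kappa,\varepsilon)$ be the same number
when only standard schemes are allowed.

\begin{corollary}\label{c:degree}
There are absolute constants $c,C>0$ such that for $f(z)=z^{-\alpha}$,
$\kappa\ge10^6$, and $0<\varepsilon\le(21C_\alpha\kappa)^{-2}$,
\begin{equation*}
c\,\kappa^{1/d}\log\frac1\varepsilon\le n_d(\kappa,\varepsilon)
\le C\,\kappa^{1/d}\log\frac1\varepsilon,\qquad d=3,4.
\end{equation*}
\end{corollary}

\begin{proof}
Put $t=N\kappa^{-1/d}$. The schemes of Theorems~\ref{t:third} and~\ref{t:fourth}
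satisfy $U\le12t\kappa^{1/3}e^{-t/2}$ for $d=3$ and $U\le36t\kappa^{5/4}e^{-4t}$
for $d=4$. In both cases $U\le\varepsilon^{-1}e^{-t/4}$, which is at most
$\varepsilon$ for $t\ge8\log(1/\varepsilon)$. By~\eqref{e:chain}, this gives the
upper bound.

Now let $n=n_d(\kappa,\varepsilon)$ and $t=n\kappa^{-1/d}$. We apply
Theorem~\ref{t:lower} to $A=\diag(1,\lambda_0,\dots,\lambda_n)$. Since
$n^2\le\kappa^{2/3}e^{2t}$,
\begin{equation*}
\varepsilon\ge\frac{\kappa^{-5/3}}{21C_\alpha}\,e^{-602t}
\ge\varepsilon^{5/6}e^{-602t}.
\end{equation*}
Hence $3612\,t\ge\log(1/\varepsilon)$.
\end{proof}

\section{The actual error and the Arnoldi method}\label{s:actual}
The following elementary version of the known bounds~\cite{BBL,BR,MR} is enough
for comparison. It also shows where the loss in~\eqref{e:FKK} occurs.

\begin{proposition}\label{p:actual}
Let $f(z)=z^{-\alpha}$, $\kappa>1$, $J=\lceil\log_2\kappa\rceil$, and $N=2lJ$ with
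$l\in\mathbb N$. Put
\begin{equation*}
\Omega(z)=\prod_{j=0}^{J-1}(z-2^j)^{2l},\qquad v(z)=\Omega(-z).
\end{equation*}
Then $0\le f-r\le9^{-l}f$ and $g>0$ on $[1,\kappa]$.
\end{proposition}

\begin{proof}
We have $f(z)=\int_0^\infty(z+t)^{-1}d\nu(t)$ with
$d\nu(t)=\pi^{-1}\sin(\pi\alpha)\,t^{-\alpha}dt$. As functions of $z$, the
fractions $v(z)/(z+t)$ and $v(-t)/(z+t)$ differ by a polynomial of degree less
than $N$. We take the $N$-th derivative of $vf$, and its divided difference at
$z_1,\dots,z_N,\lambda$, under the integral sign. Since $N$ is even, this gives
\begin{equation*}
g(\lambda)=\int_0^\infty\frac{v(-t)\,d\nu(t)}{(\lambda+t)^{N+1}},\qquad
f(\lambda)-r(\lambda)=\frac{\Omega(\lambda)}{v(\lambda)}
\int_0^\infty\frac{v(-t)}{\Omega(-t)}\,\frac{d\nu(t)}{\lambda+t}.
\end{equation*}
For $t\ge0$ we have $0\le v(-t)\le\Omega(-t)$. Every $\lambda\in[1,\kappa]$ lies
in an interval $[2^j,2^{j+1}]$ with $0\le j<J$, so
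$0\le\Omega(\lambda)/v(\lambda)\le3^{-2l}$.
\end{proof}

\begin{remark}
By~\cite[Theorem 10]{FKK}, the error $f(\lambda)-r(\lambda)$ is
$\Omega(\lambda)/v(\lambda)$ times a mean value of $g$. For the scheme of
Proposition~\ref{p:actual} we have $g>0$, so replacing $g$ by $|g|$ in this mean
changes nothing. The resulting scalar estimate guarantees the accuracy
$\varepsilon$ for Hermitian matrices at degree
$O(\log\kappa\,\log(1/\varepsilon))$. Thus the powers of $\kappa$ in
Corollary~\ref{c:degree} come entirely from replacing the mean by the maximum.
\end{remark}

\begin{example}\label{ex:Arnoldi}
Let $\kappa\ge10^6$ and $n=2lJ+1$, with $l$ and $J$ as above. Take
$A=\diag(1,\lambda_0,\dots,\lambda_n)$ with $d=3$ in~\eqref{e:lambda}, and
$b=(n+2)^{-1/2}(1,\dots,1)^T$. Let $N\le n$, and let $v$ be any polynomial of
degree less than $N$ with no zeros in $[1,\kappa]$. Let the columns of $V$ be an
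orthonormal basis of $\{u(A)[v(A)]^{-1}b:\deg u<N\}$, and put $\widehat A=V^HAV$.
The rational Arnoldi approximation $Vf(\widehat A)V^Hb$ equals $r(A)b$, where the
nodes are the eigenvalues of $\widehat A$~\cite[Theorem 3.3]{Guttel}.

The vector form of~\eqref{e:FKK}, in which the matrices under both norms are
applied to $b$~\cite[Corollary 13]{FKK}, bounds its error. Every diagonal matrix
$B$ satisfies $\|Bb\|\ge\|B\|/\sqrt{n+2}$. So, by Theorem~\ref{t:lower}, for
\emph{every} choice of $N$ and $v$ this bound is at least
\begin{equation*}
\frac{\kappa^{-\alpha}}{21\,C_\alpha n^2\sqrt{n+2}}
\exp\bigl(-600\,n\kappa^{-1/3}\bigr).
\end{equation*}
On the other hand, take $N=n$ and the denominator of Proposition~\ref{p:actual}.
The method is exact for the rational function of that
proposition~\cite[Lemma 3.1]{Guttel}, and $\sigma(\widehat A)\subset[1,\kappa]$.
Hence
\begin{equation*}
\|f(A)b-Vf(\widehat A)V^Hb\|\le2\cdot9^{-l}
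=2\cdot3^{-(n-1)/\lceil\log_2\kappa\rceil}.
\end{equation*}
\end{example}

\section{The exponential}\label{s:exp}
The main application in~\cite{FKK} concerns the function $e^{tz}$. For $t>0$ and
negative semidefinite matrices of arbitrary norm, the relevant interval is
$(-\infty,0]$. A linear change of the variable does not change $U$, so we consider
$e^{-z}$ on $[0,\infty)$.

\begin{theorem}\label{t:exp}
Let $f(z)=e^{-z}$ and $I=[0,\infty)$. Every standard scheme on $I$ with $N$ nodes
satisfies
\begin{equation*}
U(I;\Omega,v)\ge\frac{2^{-N}}{4\sqrt N},
\end{equation*}
and some such scheme satisfies $U(I;\Omega,v)\le2^{-N}$.
\end{theorem}

\begin{proof}
Let $D$ denote differentiation. Then
\begin{equation*}
N!\,g(z)=(-1)^Ne^{-z}w(z),\qquad w=(1-D)^Nv,
\end{equation*}
and $w$ has the same leading term as $v$. We use the Laguerre polynomials
$\mathcal L_N(t)=(D-1)^Nt^N/N!$. They are orthonormal on $[0,\infty)$ with the
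weight $e^{-t}$, and~\cite[\S~5.1 and (7.21.3)]{Szego}
\begin{gather*}
t\mathcal L_N=-(N+1)\mathcal L_{N+1}+(2N+1)\mathcal L_N-N\mathcal L_{N-1},\\
|\mathcal L_N(t)|\le e^{t/2},\qquad t\ge0.
\end{gather*}

If $\deg v<N$, then $U=\infty$. Since $U$ does not change when $v$ is multiplied
by a constant, we may assume that $v$ is monic of degree $N$. Letting
$z\to\infty$, we see that $\|\Omega/v\|_I\ge1$. By orthogonality,
\begin{equation*}
2^{-N}=\frac1{N!}\Bigl|\int_0^\infty w(t/2)\mathcal L_N(t)e^{-t}\,dt\Bigr|
\le\|g\|_I\int_0^\infty|\mathcal L_N(t)|e^{-t/2}\,dt.
\end{equation*}
By the recurrence, $\int_0^\infty t^2\mathcal L_N^2e^{-t}dt=s^2$, where
$s=\sqrt{6N^2+6N+2}\le4N$. The Cauchy--Schwarz inequality with the weight
$s^2+t^2$ gives
\begin{equation*}
\int_0^\infty|\mathcal L_N(t)|e^{-t/2}\,dt
\le\Bigl(2s^2\cdot\frac\pi{2s}\Bigr)^{1/2}\le4\sqrt N.
\end{equation*}
This proves the lower bound.

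For the upper bound, take
\begin{equation*}
v(z)=\Bigl(\frac{1-D/2}{1-D}\Bigr)^Nz^N
=\Bigl(1+\frac D2+\frac{D^2}2+\dots\Bigr)^Nz^N.
\end{equation*}
Then $w(z)=(1-D/2)^Nz^N=(-1)^NN!\,2^{-N}\mathcal L_N(2z)$, so $\|g\|_I\le2^{-N}$.
The polynomial $v$ is monic and all its coefficients are positive. Hence the
polynomial $\tilde v(t)=(1-t)^Nv\bigl(\frac{1+t}{1-t}\bigr)$ is positive on
$[-1,1]$. Proposition~\ref{p:Markov} gives a polynomial $\widetilde\Omega$ with $N$
zeros in $(-1,1)$ such that $|\widetilde\Omega/\tilde v|$ is maximal on $[-1,1]$
at $t=1$. The substitution $t=\frac{z-1}{z+1}$ turns $\widetilde\Omega/\tilde v$
into a constant multiple of $\Omega/v$, where $\Omega$ is monic with $N$ positive
zeros. Therefore $\|\Omega/v\|_I=\lim_{z\to\infty}|\Omega(z)/v(z)|=1$.
\end{proof}

\begin{remark}
Best approximations of $e^{-z}$ on $[0,\infty)$ with a single, suitably chosen,
repeated real pole converge at the rate $(1+\sqrt2)^{-N}$~\cite{Andersson}. By
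Theorem~\ref{t:exp}, for standard schemes the uniform estimate does not reach even
this rate, although all $N$ poles are free.
\end{remark}

\end{document}
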